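# Turning closed-loop data into i.i.d. data: the exact price of feedback in function learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most guarantees for kernel-based estimators concern independent and identically distributed (i.i.d.) data. An agent exploring a field produces data of another kind, since past outputs decide where it moves next. We ask whether its record can be transformed into an i.i.d. data set without knowing the field or the movement rule. The noise is Gaussian and the field has Sobolev smoothness $s>d/2$ in dimension $d$. The only requirement on the trajectory is that each cell of side $n^{-a}$ receives its share of $n$ measurements. We prove that the number of i.i.d. samples that can be produced is $n^{\min(1,\kappa)+o(1)}$, where
$$\kappa=2sa-\frac{2s}{2s+1}\,(2s-3)_+\Big(a-\frac1{2s+d}\Big)_+ .$$
Without feedback the second term is absent. If $\kappa>1$, an arbitrarily small fraction of the data is lost, and the stationary theory transfers to the closed loop. For $d\le3$ a fine enough coverage always gives $\kappa>1$. For $d\ge4$ this happens exactly when $s>d(d+\sqrt{d^2+16})/16$.

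## 1 Introduction

An unknown function $\mu$ on $X=[0,1]^d$ is observed through
$$y_t=\mu(x_t)+\nu_t,\qquad t=1,\dots,T. \tag{1}$$
For i.i.d. pairs $(x_t,y_t)$, the behaviour of regularized kernel estimators is known in detail [2, 3]. In exploration-exploitation and coverage problems, however, $x_t$ is the position of an agent and depends on the earlier outputs.

Giaretta, Bisiacco and Pillonetto [1] considered sampling densities $p_t$ that move freely in a set $\mathcal P$. They obtained uniform consistency of kernel ridge regression, assuming summable covariances and noise independent of the locations. Their analysis is driven by the average density $\bar p_t=t^{-1}\sum_{i\le t}p_i$, which stays in the convex hull $co\,\mathcal P$. This suggests a question that concerns all estimators at once: *if a trajectory covers the domain like a density $\rho$ on average, are its data as good as i.i.d. data drawn from $\rho$?*

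Feedback gives reasons for doubt. It can make least squares inconsistent [4], and it inflates the error on a single functional in linear and kernel regression [5, 6, 7]. Online debiasing [6, 8] restores asymptotic normality in fixed dimension. Comparisons of whole nonparametric experiments are available for fixed and i.i.d. designs, under the condition $s>d/2$ [9, 10, 11], and for stationary autoregression [12]. If the densities $p_t$ exist and are known, independent points can be extracted by the soft local time method [13]. None of these results covers an unknown, possibly deterministic, feedback rule.

We answer the question for such rules. We construct a randomized map, called a converter, that turns the record into an i.i.d. sample up to a vanishing error in total variation. We also prove that the size of this sample has the best possible exponent. Compared with [1], we need Gaussian noise and Sobolev smoothness. In return we allow full feedback, need no covariance condition, and obtain a conclusion for every estimator, test or confidence band.

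Some ingredients are borrowed. Gaussian linear experiments are compared through their information matrices in [14]. Weights that do not anticipate the noise, computed by a backward pass, appear in [8]. A preliminary estimate is a standard device in asymptotic equivalence, and determinant-based epochs come from [15]. Our lower bound uses Gaussian priors, as do [5, 6], and a controlled martingale in the spirit of stochastic localization [16]. The new elements are an online inequality between quadratic forms (Lemma 3.3) and a pair of closed loops that produce identical data from different fields (Proposition 3.4).

Section 2 describes the setting. Section 3 states and proves the main result, Section 4 works out some examples, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Open-loop data and converters

Fix a continuous, strictly positive probability density $\rho$ on $X$, and write $\rho(C)=\int_C\rho$. An *open-loop data set of size $N$* consists of $N$ i.i.d. pairs $(z_i,\mu(z_i)+\nu_i')$, where $z_i$ has density $\rho$ and $\nu_i'\sim\mathcal N(0,\sigma^2)$ is independent of $z_i$.

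A *converter* is a randomized map from the record $(x_t,y_t)_{t\le T}$ to $(X\times\mathbb R)^N$. It may depend on $\rho$ and on the numerical parameters below. It may not depend on $\mu$ or on the rule that generated the locations.

### 2.2 Assumptions

**Regression function smoothness.** Let $\|f\|_{u,E}$ and $|f|_{u,E}$ be the norm and seminorm of the Sobolev–Slobodeckij space $H^u(E)$. We omit $E$ when $E=X$.

**Assumption 2.1.** For given $s>d/2$ and $R>0$, $\mu$ belongs to $\mathbb B=\{f:\|f\|_s\le R\}$.

This covers balls in the reproducing kernel Hilbert spaces of Matérn and spline kernels. For the Gaussian kernel it holds with every $s$.

**Data generation.** The locations may depend on the past in any way.

**Assumption 2.2.** The pairs $(x_t,\nu_t)$ are adapted to a filtration $(\mathcal F_t)$. The noise $\nu_t$ is $\mathcal N(0,\sigma^2)$, with $\sigma>0$ known, and is independent of $(\mathcal F_{t-1},x_t)$.

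Any mechanism satisfying this assumption is called a *rule*.

**Coverage.** Fix $0<a<1/d$, and let $b=n^{-a+o(1)}$ be a power of $1/2$. Partition $X$ into cubes of side $b$, called *cells*. The record is *covering* if
$$\#\{t\le T:x_t\in C\}\ \ge\ n\rho(C)\qquad\text{for every cell }C. \tag{2}$$
This condition can be checked on the data. It restricts neither the order of the visits nor the positions inside a cell.

**Conventions and standard facts.** All statements are for large $n$. Constants, including those hidden in $\lesssim$, depend neither on $n$, nor on $\mu\in\mathbb B$, nor on the rule. We write $\operatorname{osc}_Ef=\sup_Ef-\inf_Ef$ and fix an integer $k>\max(s,2)$. We use the following facts [17, 18], in which $1/2<\alpha<1$.

- **(F1)** A linear operator extends functions on $X$ to 2-periodic functions, boundedly in $H^u$ for all $0\le u\le k$. Hence $\|f\|_u\lesssim\|f\|_0^{1-u/u'}\|f\|_{u'}^{u/u'}$ for $0<u<u'\le k$. Also, the integral of $\|\partial_if\|^2_{\alpha,\text{line}}$ over the lines of $X$ parallel to axis $i$ is $\lesssim\|f\|^2_{1+\alpha}$.
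- **(F2)** Let $E$ be a cube of side $\ell$, and let $P$ be the $L^2(E)$ projection of $f$ on the polynomials of degree less than $k$. Then
$$\sup_Ef^2\lesssim\ell^{-d}\big(\|f\|_{0,E}^2+\ell^{2s}|f|_{s,E}^2\big),\qquad \sup_E|f-P|^2\lesssim\ell^{2k-d}|f|_{k,E}^2 .$$
Squared seminorms over disjoint cubes add up to at most the squared seminorm over $X$.
- **(F3)** On an interval $I$, $(\operatorname{osc}_IF)^2\lesssim|I|^{2\alpha-1}|F|_{\alpha,I}^2$.

## 3 The main result

Put
$$a_0=\frac1{2s+d},\qquad \kappa=2sa-\frac{2s}{2s+1}(2s-3)_+(a-a_0)_+ .$$
Thus $\kappa=2sa$ if $s\le3/2$, while
$$\kappa=\min\Big\{2sa,\ \frac{2s}{2s+1}\big(4a+(2s-3)a_0\big)\Big\}\qquad\text{if }s>3/2. \tag{3}$$

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, and fix $0<\varepsilon<1$.

**(i)** Let $N\le\min\{(1-\varepsilon)n,\ n^{\kappa-\varepsilon}\}$. There are a converter and $\eta>0$ with the following property. For every $\mu\in\mathbb B$ and every rule, an extension of the probability space carries an open-loop data set $D^*$ of size $N$ such that
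$$\mathbb P(\text{the record is covering and the output differs from }D^*)\lesssim n^{-\eta}.$$

**(ii)** Let $N\ge n^{\kappa+\varepsilon}$ and $T=\sum_C\lceil n\rho(C)\rceil=n+o(n)$. For every converter there are $\mu\in\mathbb B$ and an almost surely covering rule for which the output is at total variation distance at least $1/2-o(1)$ from an open-loop data set of size $N$.

**(iii)** If only locations independent of the noise are allowed, (i) and (ii) hold with $2sa$ in place of $\kappa$.

Solving $\kappa>1$ shows that conversion is essentially lossless when
$$a>a_*:=\max\Big\{\frac1{2s},\ \frac14\Big(\frac1{2s}+\frac{d+3}{2s+d}\Big)\Big\}, \tag{4}$$
whereas a power of $n$ is lost when $a<a_*$. With $\beta=2s/d$, the inequality $a_*<1/d$ reads $\beta>1$ and $4\beta^2-d\beta-1>0$. Equivalently,
$$s>s_d:=\max\Big\{\frac d2,\ \frac{d\,(d+\sqrt{d^2+16})}{16}\Big\}.$$
One has $s_d=d/2$ exactly for $d\le3$. In the setting of [1] we obtain the following.

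**Corollary 3.2.** Let Assumptions 2.1 and 2.2 hold with $s>s_d$ and $T=n$. Let $\mathcal P$ be an equicontinuous set of densities bounded below by a positive constant. Suppose that, given $\mathcal F_{t-1}$, $x_t$ has a density $p_t\in\mathcal P$, which is unknown and may depend on the whole past.

For each $0<\varepsilon<1$ there are a finite set $\{\rho_l\}\subset co\,\mathcal P$, a data-driven index $\hat l$ and a converter such that, with probability tending to one uniformly in $\mu$ and in the rule,
$$\sup_X|\bar p_n/\rho_{\hat l}-1|\le\varepsilon\qquad\text{and the output equals }D^*_{\hat l}.$$
Here each $D_l^*$ is an open-loop data set of size $\lfloor(1-\varepsilon)n\rfloor$ with density $\rho_l$.

Consider any guarantee that holds with probability tending to one under i.i.d. sampling from each fixed density in $co\,\mathcal P$. By a union bound over $l$, it also holds for the converted data. The average density need not converge.

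### 3.1 Proof of the main result: the converter

The converter keeps track of a quadratic form, which we call the *debt*. It represents the Fisher information still needed to simulate the desired data set. Each measurement repays part of it, and a preliminary estimate settles what remains. The debt must be updated without looking at future locations, because these depend on the current noise.

**Scales.** We may decrease $\varepsilon$ and discard outputs. So assume that $\varepsilon<\kappa$ and that $N$ has its largest allowed value. Then $N\asymp n^{\kappa'}$ with $0<\kappa'<\kappa$. By (3), we can choose $a'$ slightly above $\kappa'/(2s)$, and then $\alpha$ slightly above $1/2$, so that
$$da'<\kappa'<2sa',\qquad(3+2\alpha)a'<4a, \tag{5}$$
and, if $s>3/2$,
$$1+\alpha<s,\qquad\kappa'+a'<4a+(2s-2-2\alpha)a_0. \tag{6}$$

Let $h\asymp n^{-a'}$ and $H\asymp n^{-a_0}$ be powers of $1/2$. Partition $X$ into *blocks* $Q$ of side $h$. Set $M=h/b$, $m=M^d$ and $L=\lceil\log^3n\rceil$. By (5), $M$ and $Nh^d$ grow like positive powers of $n$. Define
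$$E_Q(f)=b^{-d}\big(h^{2k}|f|_{k,Q}^2+n^{-2}\|f\|_{0,Q}^2\big),$$
$$\mathcal E(f)=h^{2k}|f|_k^2+n^{-2}\|f\|_0^2+L^3\,\frac{b^4}{h}\,\|f\|_{1+\alpha}^2 .$$

We need a sampling inequality. Split $Q$ into $(M')^d$ equal cubes. On each of them, let $\tilde f$ be a constant between the infimum and the supremum of $f$. Then
$$\|f-\tilde f\|_{0,Q}\lesssim\|f\|_{0,Q}/M'+h^k|f|_{k,Q}. \tag{7}$$
Indeed, the polynomial $P$ of (F2) oscillates by $\lesssim h^{-d/2}\|f\|_{0,Q}/M'$ on each small cube, and (F2) bounds $f-P$.

Let $\mathcal T$ be the space of real 2-periodic trigonometric polynomials with frequencies at most $1/h$. Let $\mu^\flat\in\mathcal T$ be the truncated Fourier series of the extension of $\mu$. It lies in a ball $\mathcal T_1\subset\mathcal T$ of fixed radius in the periodic $H^s$ norm. We have $\|\mu-\mu^\flat\|_0\lesssim h^s$, so (F2) gives
$$\sum_C\sup_C|\mu-\mu^\flat|^2\lesssim b^{-d}h^{2s}. \tag{8}$$
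Bernstein's inequality gives
$$\|f\|_u\lesssim h^{s-u}\qquad(f\in\mathcal T_1-\mathcal T_1,\ s\le u\le k). \tag{9}$$

The next lemma is deterministic and is proved in Section 3.2.

**Lemma 3.3.** Fix $0<\delta<1/5$ and a family $\mathcal Q$ of blocks. Let the cells of these blocks be visited once each, in any order, at arbitrary points $x_1,x_2,\dots$. There are nonnegative quadratic forms $\Psi_0,\Psi_1,\dots,\Psi_{\rm end}$ on $\mathcal T$, with $\Psi_j$ determined by $x_1,\dots,x_j$, such that
$$\Psi_0(f)\ge(1-5\delta)b^{-d}\sum_{Q\in\mathcal Q}\|f\|_{0,Q}^2,\qquad\Psi_{j-1}(f)\le f(x_j)^2+\Psi_j(f),\qquad\Psi_{\rm end}(f)\lesssim b^{-d}\mathcal E(f).$$

**Retained data.** Let $r_Q=\min_{C\subset Q}\lfloor n\rho(C)\rfloor$. Uniformly in $x\in Q$, one has $r_Q=(1+o(1))nb^d\rho(x)$. Retain the first $r_Q$ visits to each cell of $Q$.

If the record is not covering, the output is arbitrary. For the analysis we then append virtual measurements that complete the visits. This changes nothing on the covering event, so we may assume that (2) always holds.

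Relabel the retained data chronologically as $(x_j,y_j)_{j\le J}$. The number $J\le n$ is deterministic. Retention is decided by present and past locations. Hence $\nu_j$ is still $\mathcal N(0,\sigma^2)$, independent of $x_j$ and the earlier retained data jointly. The $i$-th visits to the cells of the blocks with $r_Q\ge i$ form the $i$-th *layer*. There are $\lesssim nb^d$ layers, and Lemma 3.3 applies to each.

**The total debt.** Choose $\delta$ with $(1+\delta)(1+3\delta)(1-\varepsilon)\le1-5\delta$, and put $\vartheta=N/((1-\varepsilon)n)\le1$. Draw $z_1,\dots,z_N$ i.i.d. from $\rho$, independently of the record.

Split each block into $(M')^d$ equal cubes $C'$, with $M'$ a large constant. By Chernoff's bound, with probability $1-O(1/n)$ every $C'$ contains at most $(1+\delta)N\rho(C')$ of the $z_i$. From now on we condition on such $z_i$. Apply (7), taking for $\tilde f$ the value of $f$ of largest modulus on each closed cube $C'$. This gives, for a constant $c$,
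$$(1+\delta)\sum_{i=1}^Nf(z_i)^2\le\vartheta\sum_Qr_Q\big((1-5\delta)b^{-d}\|f\|_{0,Q}^2+cE_Q(f)\big). \tag{10}$$

Let $\Phi_0(f)$ be the left side of (10). For $j\ge1$, let $\Phi_j$ be $\vartheta$ times the sum of $c\sum_Qr_QE_Q$ and the current forms $\Psi$ of all layers after measurement $j$. Given the $z_i$, the form $\Phi_j$ is determined by $x_1,\dots,x_j$. Moreover,
$$\Phi_{j-1}(f)\le\vartheta f(x_j)^2+\Phi_j(f),\qquad\Phi_J(f)\lesssim N\mathcal E(f). \tag{11}$$

**The preliminary estimate.** Let $\hat f$ minimize $\sum_j(y_j-f(x_j))^2$ over $\mathcal T_1$, and put $e=\hat f-\mu^\flat$. Comparing $\hat f$ with $\mu^\flat$ gives
$$\sum_je(x_j)^2\le4\sum_je(x_j)\nu_j+4\sum_j(\mu-\mu^\flat)(x_j)^2 .$$
By (8), the last sum is $\lesssim nh^{2s}$. By (9) and (7), applied in each layer with $M'=M$,
$$n\|e\|_0^2\lesssim\sum_je(x_j)^2+nh^{2s}.$$

Expand the extension (F1) of $e|_X$ in the Fourier basis $(\varphi_\omega)$. The Cauchy–Schwarz inequality gives
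$$\Big|\sum_je(x_j)\nu_j\Big|\lesssim(\|e\|_0+H^s)\,W,\qquad W^2=\sum_\omega\frac{|\sum_j\varphi_\omega(x_j)\nu_j|^2}{1+(H|\omega|)^{2s}}.$$
The inner sums are martingales and $2s>d$. Therefore $\mathbb EW^2\lesssim nH^{-d}\asymp n^2H^{2s}$. The three displays give $\|e\|_0^2\lesssim h^{2s}+H^{2s}+W^2/n^2$, whence $\mathbb E\|e\|_0^2\lesssim h^{2s}+H^{2s}$.

Use (9) if $s\le3/2$, and (F1) with Jensen's inequality if $s>3/2$. In both cases,
$$\mathbb E\|e\|_{1+\alpha}^2\lesssim h^{2s-2-2\alpha}+\mathbf 1_{s>3/2}\,H^{2s-2-2\alpha}.$$
Together with (5), (6) and (9), this yields some $0<\eta\le 1/2$ for which
$$Nh^{2s}+N\,\mathbb E\,\mathcal E(e)\lesssim n^{-2\eta}. \tag{12}$$

**The backward pass.** Write $\Phi_j(f)=|A_jf|^2$. Here $A_0f=\sqrt{1+\delta}\,(f(z_i))_{i\le N}$, and for $j\ge1$ the matrix $A_j$ is the square root of $\Phi_j$ in a fixed basis of $\mathcal T$. By (11), there is a linear contraction $U_j$ with
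$$A_{j-1}f=U_j\big(\sqrt\vartheta f(x_j),\,A_jf\big)\qquad(f\in\mathcal T).$$
We set $U_j=0$ on the orthogonal complement of the vectors to which it is applied here. Then $U_j$ is a measurable function of $x_1,\dots,x_j$.

Let the $\xi_j$ and $\xi_j'$ be independent standard Gaussian vectors and scalars, generated by the converter. Put $\tilde y_j=\sqrt\vartheta\,y_j+\sigma\sqrt{1-\vartheta}\,\xi_j'$ and compute
$$Y_J=A_J\hat f+\sigma\xi_{J+1},\qquad Y_{j-1}=U_j(\tilde y_j,Y_j)+\sigma(I-U_jU_j^\top)^{1/2}\xi_j. \tag{13}$$
The converter returns the locations $z_i$ with the responses $(Y_0+\sigma\sqrt\delta\,\xi_0)/\sqrt{1+\delta}$.

Define $Y_j^*$ by (13), keeping the same locations but replacing $\hat f$ by $\mu^\flat$ and $y_j$ by $\mu^\flat(x_j)+\nu_j$. Let $\mathcal G_j$ be generated by $(x_i,\nu_i,\xi_i,\xi_i')_{1\le i\le j}$. We claim that $Y_j^*-A_j\mu^\flat$ is $\mathcal N(0,\sigma^2I)$ and independent of $\mathcal G_j$.

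This is clear for $j=J$. Suppose it holds for $j$, and condition on $\mathcal G_{j-1}$ and $x_j$. Then $U_j$ is fixed, while $\nu_j$, $\xi_j'$, $\xi_j$ and $Y_j^*-A_j\mu^\flat$ are independent centred Gaussians. Hence $Y_{j-1}^*-A_{j-1}\mu^\flat$ is centred Gaussian with covariance
$$\sigma^2U_jU_j^\top+\sigma^2(I-U_jU_j^\top)=\sigma^2I.$$
This law does not depend on the conditioning, which proves the claim.

Taking $j=0$, we see that
$$\frac{Y_0^*+\sigma\sqrt\delta\,\xi_0}{\sqrt{1+\delta}}+\big((\mu-\mu^\flat)(z_i)\big)_{i\le N} \tag{14}$$
has exactly the law of the open-loop responses at the $z_i$. Since the $U_j$ are contractions,
$$|Y_0-Y_0^*|^2\le\vartheta\sum_j(\mu-\mu^\flat)(x_j)^2+\Phi_J(e)\lesssim Nh^{2s}+N\mathcal E(e).$$
Averaging over the $z_i$ also gives $\mathbb E\sum_i(\mu-\mu^\flat)(z_i)^2\lesssim Nh^{2s}$.

Finally, condition on everything except $\xi_0$. The returned responses and (14) are then Gaussian with the same covariance $\sigma^2\delta(1+\delta)^{-1}I$. A maximal coupling makes them equal except with probability $\lesssim$ the distance between their means. By (12), the expectation of this distance is $\lesssim n^{-\eta}$. Adding the probability $O(1/n)$ of the excluded $z_i$ proves (i). ∎

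### 3.2 Proof of Lemma 3.3

Write $\bar f_C$ for the average of $f$ over a cell $C$. Let $S$ be the set of unvisited cells of the blocks in $\mathcal Q$. During a visit, $S$ still includes the current cell.

The debt will be expressed through the averages $\bar f_C$, while a visit supplies a point value. We therefore first bound $\operatorname{osc}_Cf$ by averages over cells of $S$, up to small remainders.

**Step 1: two kinds of cells.** For a nonzero polynomial $P$ of degree less than $k$, let $\tau_C(P)=\operatorname{osc}_CP/\sup_C|P|$. Equivalence of norms on polynomials bounds $\operatorname{osc}_CP$ by a constant times the average of $b|\nabla P|$ over $C$. It also gives $b|\nabla P|\lesssim\sup_C|P|$ on $C$. Thus
$$\tau_C(P)\lesssim b^{-d}\int_C\min\{1,\,b|\nabla P|/|P|\}.$$
On almost every line parallel to axis $i$, with coordinate $u$, one has $|\partial_iP/P|\le\sum_\zeta|u-\operatorname{Re}\zeta|^{-1}$. The sum runs over the fewer than $k$ roots $\zeta$ of the restriction of $P$. Integrating along these lines gives
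$$\sum_{C\subset Q}\tau_C(P)\lesssim M^{d-1}\log n. \tag{15}$$

On the same polynomial space, associate with each block the form
$$\Gamma(P)=\sum_{C\in S,\,C\subset Q}\bar P_C^2+n^{-2}b^{-d}\|P\|_{0,Q}^2,$$
which decreases in time. Keep a reference form $\Gamma^*$, initially equal to $\Gamma$. Just before each visit to $Q$, reset $\Gamma^*=\Gamma$ if the inequality $\Gamma\ge\Gamma^*/2$ fails. Each reset at least halves the determinant of $\Gamma^*$. The ratio $\Gamma(P)/(b^{-d}\|P\|_{0,Q}^2)$ stays between $n^{-2}$ and $2$. Hence each block has $O(\log n)$ epochs between resets.

Fix a $\Gamma^*$-orthonormal basis $(P_i)$ in each epoch. When $C$ is visited, set
$$\tau_C=\max_i\tau_C(P_i),\qquad\ell_C=\sum_i(\bar P_i)_C^2 .$$
Within an epoch, the $\ell_C$ sum to at most the dimension of the polynomial space. Together with (15), this shows that, whatever the order,
$$\ell_C\lesssim1,\qquad\sum_{C\subset Q}\ell_C\lesssim\log n,\qquad\sum_{C\subset Q}\tau_C\lesssim\frac mM\log^2n. \tag{16}$$
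Call $C$ *regular* if $\tau_C\le1/L$, and *singular* otherwise. In both cases we shall prove
$$(\operatorname{osc}_Cf)^2\lesssim\sum_{C'\in S}\omega_{CC'}\bar f_{C'}^2+G_C(f), \tag{17}$$
with weights $\omega_{CC'}\ge0$ and a nonnegative quadratic form $G_C$ that are known at the time of the visit. Weights not specified below are zero.

**Step 2: regular cells.** Since $\tau_C\le1/2$, we have $\operatorname{osc}_CP_i\le2\tau_C|(\bar P_i)_C|$. Expanding any $P$ in the basis $(P_i)$ gives
$$(\operatorname{osc}_CP)^2\le4\tau_C^2\ell_C\,\Gamma^*(P)\le8\tau_C^2\ell_C\,\Gamma(P).$$
Take for $P$ the projection of $f$ on the block $Q\supset C$. By (F2), $m\sup_Q|f-P|^2\lesssim E_Q(f)$. Hence (17) holds with
$$\omega_{CC'}=\tau_C^2\ell_C\quad(C'\subset Q),\qquad G_C=(1/m+\tau_C^2\ell_C)E_Q .$$
By (16),
$$\sum_{C\text{ regular}}G_C\lesssim\sum_QE_Q. \tag{18}$$

**Step 3: singular cells.** For each axis $i$, consider the row of cells through $C$ in direction $i$, across all of $X$. Among the cells of $S$ in this row at distance at least $Lb$ from $C$, let $C_i$ be a nearest one. Distances are measured between centres, and we denote this one by $j_ib$. Let $I_i$ be the smallest interval containing the projections of $C$ and $C_i$ on axis $i$. If no such cell exists, put $I_i=[0,1]$ and omit the terms involving $C_i$ or $j_i$ below.

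Let $F_i(u)$ be the average of $\partial_if$ over the cross-section of the row at coordinate $u$. Both $\overline{(\partial_if)}_C$ and, with the appropriate sign, $(\bar f_{C_i}-\bar f_C)/(j_ib)$ are weighted averages of $F_i$ over $I_i$. By (F3),
$$\overline{(\partial_if)}_C^{\,2}\lesssim\frac{\bar f_C^2+\bar f_{C_i}^2}{(j_ib)^2}+|I_i|^{2\alpha-1}\|F_i\|_{\alpha,I_i}^2 .$$
When $C_i$ does not exist, this follows instead from $\sup F_i^2\lesssim\|F_i\|^2_{\alpha,[0,1]}$. Moreover,
$$(\operatorname{osc}_Cf)^2\lesssim b^2\big|\overline{(\nabla f)}_C\big|^2+b^{2+2\alpha-d}|f|_{1+\alpha,C}^2+b^{2k-d}|f|_{k,C}^2 .$$
To see this, rescale to the unit cube. There the right side contains $|f|_k^2$, is continuous on $H^k$, and vanishes only on constants. By the Deny–Lions lemma it controls the squared $H^k$ norm modulo constants, hence the squared oscillation.

Thus (17) holds with $\omega_{CC_i}=j_i^{-2}$, $\omega_{CC}=\sum_ij_i^{-2}$ and
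$$G_C=b^2\sum_i|I_i|^{2\alpha-1}\|F_i\|_{\alpha,I_i}^2+b^{2+2\alpha-d}|f|_{1+\alpha,C}^2+b^{2k-d}|f|_{k,C}^2 .$$

To sum these forms, fix a row and a dyadic number $\lambda$. Consider the singular cells of the row with $\lambda<|I_i|\le2\lambda$. If there are any, then $\lambda\ge2b$. Among those centred in a given window of length $\lambda/2$, let $C$ be the first one visited. If another were at distance at least $Lb$ from $C$, the interval of $C$ would have length at most $\lambda/2+b\le\lambda$, a contradiction. So the window contains at most $2L$ such cells.

Each point therefore belongs to $O(L)$ of the intervals at scale $\lambda$. Since $2\alpha>1$, the sum over scales converges, and the terms $|I_i|^{2\alpha-1}\|F_i\|^2_{\alpha,I_i}$ of one row add up to $\lesssim L\|F_i\|_{\alpha,[0,1]}^2$. By Jensen's inequality and (F1), the sum of $\|F_i\|_{\alpha,[0,1]}^2$ over the rows is $\lesssim b^{1-d}\|f\|_{1+\alpha}^2$. We conclude that
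$$\sum_{C\text{ singular}}G_C\lesssim Lb^{3-d}\|f\|_{1+\alpha}^2+b^{2k-d}|f|_k^2. \tag{19}$$

**Step 4: the debt.** For $x\in C$,
$$\bar f_C^2\le(1+\delta)f(x)^2+(1+1/\delta)(\operatorname{osc}_Cf)^2.$$
Insert (17). In both cases $\omega_{CC}\lesssim L^{-2}$, so the term with $C'=C$ can be moved to the left. For a constant $c_1$ we obtain
$$\bar f_C^2\le(1+2\delta)f(x)^2+c_1\Big(\sum_{C'\in S\setminus\{C\}}\omega_{CC'}\bar f_{C'}^2+G_C(f)\Big). \tag{20}$$

For each block, take a matrix whose columns are an orthonormal basis of $\{(\bar P_C)_{C\subset Q}:\deg P<k\}$, and denote its rows by $u_C^\top$. Then $\sum_{C\subset Q}u_Cu_C^\top=I$. By (7) applied to polynomials, $|u_C|^2\lesssim1/m$. The debt is
$$\Psi(f)=\sum_{Q\in\mathcal Q}v_Q^\top B_Q^{-1}v_Q+\sum_{C\in S}\zeta_C\bar f_C^2+\Xi(f),\qquad v_Q=\sum_{C\in S,\,C\subset Q}u_C\bar f_C .$$
Initially $B_Q=(1-4\delta)^{-1}I$, $\zeta_C=0$ and $\Xi=c_2\sum_QE_Q$.

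At the start, $|v_Q|$ is the norm of the projection of $(\bar f_C)_{C\subset Q}$ on the polynomial sequences. By (7) and (F2),
$$|v_Q|\ge(1-o(1))b^{-d/2}\|f\|_{0,Q}-O\big(E_Q(f)^{1/2}\big).$$
This gives the bound on $\Psi_0$ if $c_2$ is a large enough constant.

When $C\subset Q$ is visited at $x$, define $\pi_C$ and $q_C$ by
$$\frac1{\pi_C}=\frac1{1-3\delta}+\frac{M\tau_C}L,\qquad q_C=\pi_C+\zeta_C .$$
Remove $C$ from $S$ and update
$$B_Q\leftarrow B_Q-u_Cu_C^\top/\pi_C,\qquad\zeta_{C'}\leftarrow\zeta_{C'}+c_1q_C\,\omega_{CC'}\ \ (C'\in S),\qquad\Xi\leftarrow\Xi+c_1q_CG_C .$$
Four points remain to be checked.

*The matrices $B_Q$ stay positive definite.* By (16), the total amount subtracted from $B_Q$ is at most $\big((1-3\delta)^{-1}+O(L^{-1}\log^2n)\big)I$. This is smaller than the initial value.

*The weights $\zeta_C$ never exceed $\bar\zeta=L^2/M$.* Suppose this holds before the current update. Note that $\pi_C\tau_C\le L/M$. So each regular cell visited so far has $q_C\tau_C^2\le2\bar\zeta/L^2$, and each singular one has $q_C\le2\bar\zeta$. The total added to any $\zeta_{C'}$, including the current update, is therefore
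$$\lesssim\frac{\bar\zeta\log n}{L^2}+\bar\zeta\sum_{j\ge L}j^{-2}=o(\bar\zeta).$$
This closes the induction. Since $\bar\zeta\to0$, we also get $(1+2\delta)q_C\le1$.

*The one-step inequality holds.* For $B\succ0$, the identity $v^\top B^{-1}v=\sup_z(2z^\top v-z^\top Bz)$ implies
$$(v+u\bar f)^\top(B+uu^\top/\pi)^{-1}(v+u\bar f)\le v^\top B^{-1}v+\pi\bar f^2 .$$
Hence removing $C$ and updating $B_Q$ lowers $\Psi$ by at most $q_C\bar f_C^2$. By (20), this is at most $f(x)^2$ plus the amount added by the updates of $\zeta$ and $\Xi$.

*The final debt is small.* At the end $S$ is empty, so $\Psi_{\rm end}=\Xi$. Use $q_C\le1$ in (18) and $q_C\le2L^2b/h$ in (19). This gives $\Psi_{\rm end}\lesssim b^{-d}\mathcal E(f)$. ∎

### 3.3 Proof of the main result: the lower bound

The obstruction already appears when estimating a single weighted average of the field.

**Proposition 3.4.** Let $T=\sum_C\lceil n\rho(C)\rceil$. There are a deterministic $w$ with $\|w\|_0=1$, a number $\Delta=n^{-\kappa/2+o(1)}$, and random pairs $(\mu^+,D^+)$, $(\mu^-,D^-)$ on one probability space, such that:

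1. given $\mu^\pm$, the record $D^\pm$ is covering and follows (1) and Assumption 2.2 with regression function $\mu^\pm$;
2. $\int\mu^\pm w=\pm\Delta$;
3. with probability $1-o(1)$, both $\mu^\pm$ lie in $\mathbb B$ and $D^+=D^-$.

This implies Theorem 3.1(ii). From open-loop data $(z_i,y_i')$, the average of $y_i'w(z_i)/\rho(z_i)$ estimates $\int\mu w$ without bias and with variance $\lesssim1/N=o(\Delta^2)$. Its sign is thus correct with probability $1-o(1)$. Now apply the same sign test to the converted $D^+$ and $D^-$. By property 3, its two error probabilities add up to at least $1-o(1)$. So for one of the signs, and some realization of $\mu^\pm$ in $\mathbb B$, the conditional error probability is at least $1/2-o(1)$. By property 1, this realization and its rule prove (ii).

**Proof of Proposition 3.4.** If $\kappa=2sa$, take all measurements at the cell centres, and let $\mu^\pm=\pm cb^s\cos(\pi x^{(1)}/b)$ with $c$ small. These functions lie in $\mathbb B$ and vanish at the centres. The claim follows with $w=\mu^+/\|\mu^+\|_0$.

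Now let $s>3/2$ and $a>a_0$. The notation below is local to this proof. Let $H\asymp n^{-a_0}$ be a power of $1/2$, and put
$$h=(b^4H^{2s-3})^{1/(2s+1)},\qquad A=\frac{b^2H^{s-1}}{h\log^2n},\qquad v=\frac{H^{2s}}{\log n}.$$
Then $b\ll h\ll H$, $h^{2s}=n^{-\kappa+o(1)}$ and $A^2h/H=h^{2s}/\log^4n$.

**The two fields.** Partition $X$ into *patches* of side $H$. They are treated one after another, with independent randomness. In a patch, let $u\in[-1/2,1/2]$ be the first coordinate, centred and divided by $H$. Let $\chi$ be a rescaled copy of a fixed smooth cutoff, supported inside the patch and equal to one on the concentric cube of half the side. Fix a smooth nonzero $\psi\ge0$ supported in $[-1,1]$. On the patch, set
$$g_0(u)=A\psi(Hu/h),\qquad\phi=\chi\cdot(1,u)^\top,\qquad\mu^\pm=\pm\chi g_0+\phi^\top\theta^\pm .$$
The vectors $\theta^\pm\in\mathbb R^2$ are constructed below. Each will have law $\mathcal N(0,vI)$.

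Let $G$ equal $\chi g_0$ on every patch. Then $\|G\|_0^2\asymp A^2h/H$. By (F1), $\|G\|_s^2\lesssim h^{-2s}\|G\|_0^2\to0$. Likewise, the random part of $\mu^\pm$ has squared $H^s$ norm $\lesssim H^{d-2s}\sum|\theta^\pm|^2$, whose expectation is $\lesssim1/\log n$. So $\mu^\pm\in\mathbb B$ with probability $1-o(1)$.

Let $G^\perp$ be the component of $G$ orthogonal in $L^2$ to the entries of $\phi$ on all patches. On each patch, unit vectors in their span are bounded by $O(H^{-d/2})$, and $G$ is supported on a fraction $O(h/H)$ of the volume. Hence $\|G^\perp\|_0=(1-o(1))\|G\|_0$. Property 2 holds with $\Delta=\|G^\perp\|_0\asymp h^s/\log^2n$ and $w=G^\perp/\Delta$.

**The trajectory.** The cells of a patch form $H/b$ slices orthogonal to the first axis. Associate with each slice the closed middle half of its $u$-range, an interval of length $\lambda=b/(2H)$.

We let a function $g_t(u)=g_0(u)+(1,u)\gamma_t$ evolve in an auxiliary continuous time $t$, starting from $\gamma_0=0\in\mathbb R^2$. A slice is *pending* until $g_t$ first has a zero in its interval. At that moment the agent takes $\lceil n\rho(C)\rceil$ measurements in each cell $C$ of the slice, at points whose $u$-coordinate is the smallest such zero.

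Let $V_t$ be the union of the pending intervals, and $\bar u_t$ its centre of mass. With a standard Brownian motion $\beta_t$, set
$$d\gamma_t=p_t\,d\beta_t,\qquad p_t=(-\bar u_t,1)^\top .$$
The vector $p_t$ changes only when a slice is visited. We stop when no slice is pending, or at time $t^*=v/8$ if that comes first.

By continuity, $g_t>0$ on $V_t$. Since $dg_t(u)=(u-\bar u_t)\,d\beta_t$, the integral $\int_{V_t}g_t$ is constant between visits, and it cannot increase at a visit. It is therefore always $\lesssim Ah/H$. On the other hand, $g_t'=g_0'+\beta_t$, so each pending interval contributes at least $(|\beta_t|-\sup|g_0'|)\lambda^2/2$ to this integral. As long as some slice is pending, it follows that
$$|\beta_t|\lesssim\frac{AH}h+\frac{AhH}{b^2}\lesssim\frac{H^s}{\log^2n}.$$
A Brownian motion stays in such a range up to time $t^*$ with probability at most $2\exp(-c\log^3n)$. By a union bound, with probability $1-o(1)$ all slices of all patches are visited in time.

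**The outputs.** We run a Kalman filter in innovations form, starting from $\hat\theta=0$ and $\Sigma=vI$. During a Brownian stretch of duration $\tau$ and direction $p$, replace $\Sigma$ by $\Sigma-\tau pp^\top$. At a measurement at $x$, draw a fresh $\iota\sim\mathcal N(0,1)$. With $\phi=\phi(x)$, $\varsigma^2=\sigma^2+\phi^\top\Sigma\phi$ and $K=\Sigma\phi/\varsigma$, output and update as follows:
$$y=\phi^\top\hat\theta+\varsigma\iota,\qquad\hat\theta\leftarrow\hat\theta+K\iota,\qquad\Sigma\leftarrow\Sigma-KK^\top. \tag{21}$$
The Brownian stretches subtract at most $(v/4)I$ from $\Sigma$ in total. The measurements subtract at most $O(nH^dv^2)I=o(v)I$. Hence $\Sigma$ stays positive definite. At the end, with a fresh standard Gaussian vector $\xi$, define
$$\theta^\pm=\hat\theta\pm\gamma+\Sigma^{1/2}\xi .$$
The locations and the outputs (21) are common to $D^+$ and $D^-$. If some slices remain pending, their cells are sampled at the very end, from $\mu^\pm$ with fresh noise. Both records are thus always covering, and they coincide with probability $1-o(1)$.

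**Verification of the model.** The construction has a bounded number of steps, each being a Brownian stretch or a measurement. Write $m^\pm=\hat\theta\pm\gamma$ for the current values. We claim that, given the past at the start of any step, $\theta^\pm-m^\pm\sim\mathcal N(0,\Sigma)$.

This holds at the end, and we argue backwards. Across a measurement, the sum of $K\iota$ and an independent $\mathcal N(0,\Sigma-KK^\top)$ vector is $\mathcal N(0,\Sigma)$. Across a Brownian stretch with increment $\beta'$ and duration $\tau\le t^*$, optional stopping gives
$$\mathbb E\exp\Big(\pm\mathrm i\,z^\top p\,\beta'-\tfrac12z^\top(\Sigma-\tau pp^\top)z\Big)=\exp\Big(-\tfrac12z^\top\Sigma z\Big)\qquad(z\in\mathbb R^2).$$
This proves the claim. In particular $\theta^\pm\sim\mathcal N(0,vI)$, as required.

At every common measurement $g_t(u)=0$. With $m^\pm$ taken just before the measurement,
$$\nu^\pm:=y-\mu^\pm(x)=\varsigma\iota-\phi^\top(\theta^\pm-m^\pm)\mp\chi g_t(u)=\varsigma\iota-\phi^\top(\theta^\pm-m^\pm).$$
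Given the past, which determines $x$, the pair $(\nu^\pm,\theta^\pm)$ is jointly Gaussian and $\nu^\pm$ is centred. Furthermore,
$$\operatorname{Cov}(\theta^\pm,\nu^\pm)=\varsigma K-\Sigma\phi=0,\qquad\operatorname{Var}\nu^\pm=\varsigma^2-2\varsigma\phi^\top K+\phi^\top\Sigma\phi=\sigma^2 .$$
Hence $\nu^\pm$ is $\mathcal N(0,\sigma^2)$ conditionally on $\theta^\pm$, $x$ and the past. Since the patches are independent, property 1 follows. ∎

### 3.4 Proofs of part (iii) and of the corollary

For (iii), the lower bound is the cosine example above, which uses a deterministic design. For the upper bound, condition on all the locations, so that the debt may depend on future ones. In each layer take
$$\Psi_j(f)=\sum_{i>j}f(x_i)^2+c\sum_QE_Q(f).$$
By (7), these forms satisfy Lemma 3.3 with the last term of $\mathcal E$ deleted. Condition (6) is then unnecessary, and Section 3.1 applies whenever $\kappa'<2sa$. ∎

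For Corollary 3.2, choose $a_*<a<1/d$, so that $\kappa>1$. The number of visits to a cell $C$, minus $n\bar p_n(C)$, is a martingale with increments bounded by one and predictable variance $\lesssim nb^d$. By Freedman's inequality, with probability tending to one all the counts equal $(1+o(1))n\bar p_n(C)$, uniformly in $C$.

By the Arzelà–Ascoli theorem, there is a finite set $\{\rho_l\}\subset co\,\mathcal P$ such that every $p\in co\,\mathcal P$ satisfies $\sup_X|p/\rho_l-1|\le\varepsilon/8$ for some $l$. Let $\hat l$ be the first index for which all the counts lie within a factor $1\pm\varepsilon/4$ of $n\rho_l(C)$. With probability tending to one this index exists, and equicontinuity gives $\sup_X|\bar p_n/\rho_{\hat l}-1|\le\varepsilon$.

The record then satisfies (2) for $\rho_{\hat l}$, with $\lfloor(1-\varepsilon/4)n\rfloor$ in place of $n$. Apply Theorem 3.1(i), with a smaller $\varepsilon$, to each $\rho_l$, and return the output with index $\hat l$. A union bound over $l$ completes the proof. ∎

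## 4 Examples

The experiment in [1] uses a field in the space of a Gaussian kernel, Gaussian noise, and three truncated Gaussian sampling densities on an interval. There the densities are switched at two prescribed times. After rescaling, Corollary 3.2 applies to the same experiment when the density is chosen at every step by an arbitrary function of all past outputs. Kernel ridge regression run on the converted data then obeys the stationary bounds of [2, 3], under their usual source conditions.

The table evaluates (4) for some Matérn kernels, whose spaces are $H^s$ with $s=\nu+d/2$. A larger exponent means that a finer coverage is needed.

| $d$ | Matérn order $\nu$ | $s$ | critical $a$ without feedback | critical $a$ with feedback |
|---|---|---|---|---|
| 1 | 1/2 | 1 | 1/2 | 1/2 |
| 1 | 3/2 | 2 | 1/4 | 21/80 |
| 2 | 1 | 2 | 1/4 | 13/48 |
| 3 | 3/2 | 3 | 1/6 | 5/24 |
| 5 | 1/2 | 3 | 1/6 | 59/264 |

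In the last row $a_*>1/d$, so no admissible resolution removes the effect of feedback. For every $a<1/5$ one has $\kappa<354/385$. By Proposition 3.4, some weighted average of the field then cannot be estimated at rate $n^{-0.46}$ by any method that ignores the rule. Without feedback, the rate $n^{-1/2}$ is attained as soon as $a>1/6$.

## 5 Conclusions

A trajectory that covers the domain finely enough is as informative as an i.i.d. sample of almost the same size, whatever feedback produced it. Condition (4) says how fine the coverage must be. Below that threshold, the record is worth $n^{\kappa+o(1)}$ i.i.d. samples in the worst case. Feedback changes the critical resolution exactly when $s>3/2$, and it changes the classical condition $s>d/2$ exactly when $d\ge4$.

Some cases remain open. We have not treated the boundary $\kappa=1$, non-Gaussian noise, or an unknown noise variance. The lower bound concerns converters that do not know the rule, and its rules have no sampling densities. It therefore does not decide whether Corollary 3.2 extends to $d/2<s\le s_d$ when $d\ge4$.
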